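\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\vs}{\varsigma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Gap-Free Canonical Duality, Objectivity, and the Octonions}
\author{Claude}
\date{Autonomous unpublished manuscript}
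\maketitle

\begin{abstract}
A quadratic measure $\Lambda:\R^n\to\R^m$ is called gap-free if the canonical
min-max duality gives the global minimum of $V(\Lambda(x))-\la x,f\ra$ for every
admissible convex energy $V$ and every input $f$. The Cauchy--Green tensor, the basic
objective measure of elasticity, has this property. The converse is studied here, with no
symmetry assumed. It is proved that a gap-free measure satisfies $2m\le n+\sqrt{cn}$, where $c$ is
the number of algebraic components of the boundary of the dual feasible cone. Equality
holds only for $c$ copies of a Cauchy--Green tensor. In the case $m=n$ of
strong triality, only the separable measure is gap-free. Furthermore, all
irreducible gap-free measures with $m>n/2$ are found. They are linear images of the
Cauchy--Green tensor, and two measures given by quaternion and octonion multiplication.
Thus, in this range and for $n>1$, the absence of a gap forces a continuous symmetry with
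exactly one exception, in dimensions $(n,m)=(16,9)$. The threshold $n/2$ is sharp.
\end{abstract}

\section{Introduction}

This paper is concerned with the nonconvex problem
\begin{equation}
(\mathcal P):\quad \min\left\{\Pi(x)=V(\Lambda(x))-\la x,f\ra \;\middle|\; x\in\R^n\right\},
\end{equation}
in which $\Lambda:\R^n\to\R^m$ is the \emph{measure}, $V:\R^m\to\R$ is the \emph{energy} and
$f\in\R^n$ is the \emph{input}. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\Lambda(x)=\{\half\la x,B^kx\ra\}_{k=1}^m$, where $B^1,\dots,B^m$ are linearly
independent symmetric matrices.
\item[(A2)] The span $L$ of the $B^k$ contains a positive definite matrix.
\item[(A3)] $V$ is \emph{admissible}: it is $C^2$, its Hessian is positive definite, and
$V(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.
\end{itemize}
This is the problem of Gao and Wu \cite{GW} for a pure quadratic measure. Their
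additional term $\half\la x,Ax\ra$ is covered when $A\in L$, since it can then be absorbed
into $V$. With $G(\vs)=\sum_k\vs_kB^k$, the canonical dual function and its positive domain are
\[
\Pi^d(\vs)=-\half\la G(\vs)^{-1}f,f\ra-V^*(\vs),\qquad
\cS_a^+=\{\vs\mid G(\vs)\succeq0,\ f\in\operatorname{range}G(\vs)\},
\]
where $V^*$ is the Legendre conjugate and $G^{-1}$ is a generalized inverse.

\begin{definition}[Gap-free and irreducible measures]
The measure $\Lambda$ is \emph{gap-free} if
\begin{equation}\label{minmax}
\min_{x\in\R^n}\Pi(x)=\max_{\vs\in\cS_a^+}\Pi^d(\vs)
\end{equation}
for every admissible $V$ and every $f$. It is \emph{irreducible} if $\det G(\vs)$ is a
constant times a power of one irreducible real polynomial.
\end{definition}

Two measures are \emph{equivalent} if they differ by invertible linear maps of $\R^n$ and
$\R^m$. A \emph{reduction} of $\Lambda$ is a measure whose matrices span a subspace of $L$
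satisfying (A2), so it is a linear image of $\Lambda$. The \emph{direct sum} of two measures
is $(x,y)\mapsto(\Lambda_1(x),\Lambda_2(y))$. The \emph{symmetry group} of $\Lambda$ consists
of the linear maps $Q$ with $\Lambda(Qx)\equiv\Lambda(x)$.

By the theorem of Gao and Strang \cite{GS}, (\ref{minmax}) holds whenever $\Pi^d$ has a
critical point at which $G\succ0$. This is the first statement of the triality theory
\cite{GW}; see \cite{Za} for a critical account. Gao and Wu trace the success of
the theory to objectivity, that is, invariance under rotations. Their guiding example is the
Cauchy--Green tensor
\[
C_k(F)=F^TF,\qquad F\in\R^{k\times k},\qquad (n,m)=\left(k^2,\ \half k(k+1)\right).
\]
They also show that the form of triality is governed by the relation between $m$ and $n$.

Enough symmetry does remove the gap. For $C_k$ this is essentially the envelope formula of
Le Dret and Raoult \cite{LR}, which underlies the recent relaxation results in \cite{HKKS}.
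For quadratically constrained programs, Beck \cite{Be} and Wang and
K{\i}l{\i}n\c{c}-Karzan \cite{WK1,WK2} prove exactness of the semidefinite relaxation when all
matrices have the form $I_\ell\otimes B$ and $\ell$ is at least the number of constraints.
The latter authors also treat polyhedral multiplier cones and, under a facial assumption,
give a necessary and sufficient condition for convex hull exactness of a given program.
These results test a given instance. To our knowledge the converse question has not been
asked: \emph{how many components can a gap-free measure have, and must a gap-free measure with
many components be objective?}

The purpose of this paper is to answer this question. Besides $C_k$, the answer involves
\[
T_\KK(u,v)=\left(\half(|u|^2+|v|^2),\ uv\right),\qquad u,v\in\KK,
\]
where $\KK$ is the algebra $\HH$ of quaternions or $\OO$ of octonions, so that $(n,m)=(8,5)$ or
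$(16,9)$. We call $C_k$ $(k\ge1)$, $T_\HH$ and $T_\OO$ the \emph{model measures}.
Section 2 prepares the spectral tools. Section 3 proves two sharp bounds on $m$ for all
gap-free measures and finds their equality cases. Section 4 classifies the irreducible
gap-free measures with $m>n/2$. The octonion problem is solved in Section 5. Section 6
shows by examples that the hypotheses are needed, and Section 7 concludes.

\section{Canonical Duality, Spectral Data, and Model Measures}

By (A3), $\nabla V$ is a diffeomorphism of $\R^m$ and $V^*$ is admissible. Put
\[
\Xi(x,\vs)=\half\la x,G(\vs)x\ra-V^*(\vs)-\la x,f\ra,\qquad g(\vs)=\inf_x\Xi(x,\vs).
\]
Then $\Pi(x)\ge\Xi(x,\vs)$, with equality exactly when $\vs=\nabla V(\Lambda(x))$. The function
$g$ equals $\Pi^d$ on $\cS_a^+$ and $-\infty$ elsewhere. By (A2), $\Pi$ is coercive. Its minimum
is a finite concave function of $f$, hence continuous. Since $g\le-V^*$ and $g$ is upper
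semicontinuous in $(\vs,f)$, its maximum is attained and is upper semicontinuous in $f$.
Therefore the \emph{gap} $\min\Pi-\max g$ is nonnegative and lower semicontinuous in $f$.

After a linear change of $x$ we may assume $I\in L$. Let $L_+$ be the cone of positive
semidefinite matrices in $L$. Its boundary $\partial L_+$ consists of the singular ones. Write
\[
\det U=\prod_p p(U)^{r_p}\qquad(U\in L),
\]
where the $p$ are distinct irreducible forms of degrees $\delta_p$ with $p(I)=1$. Thus
$n=\sum_p\delta_pr_p$. Let $\cK$ be the field of real rational functions on $L$. By Gauss's lemma,
the polynomials $p(U-\lambda I)$ are irreducible and pairwise coprime in $\cK[\lambda]$.
Hence, on the complement $L^\circ$ of a proper algebraic subset of $L$, the matrix $U$ has
$D=\sum_p\delta_p$ distinct eigenvalues $\lambda_1<\dots<\lambda_D$.

On a ball $\Omega\subset L^\circ$, the $\lambda_i$ and their spectral projectors $P_i$ are
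analytic. Let $\cI_p$ be the set of indices for which $\lambda_i$ is a root of
$p(U-\lambda I)$. Then $|\cI_p|=\delta_p$, and $\rank P_i=r_p$ for $i\in\cI_p$. Put
$R_i=\sum_{j\ne i}P_j/(\lambda_j-\lambda_i)$. Differentiating $(U-\lambda_iI)P_i=0$ and
$P_i^2=P_i$ in a direction $H\in L$ gives the usual formulas
\begin{align}
P_iHP_i&=(\partial_H\lambda_i)P_i,\label{d1}\\
\partial_HP_i&=-R_iHP_i-P_iHR_i,\label{dP}\\
(\partial_H^2\lambda_i)P_i&=-2P_iHR_iHP_i.\label{d2}
\end{align}

We shall use the ranks of the maps $H\mapsto HP_i$, of the Hessians of the $\lambda_i$, and of
the maps sending $H$ to a selection of its blocks $H_{ij}=P_iHP_j$. Call $U\in\Omega$
\emph{generic} if these finitely many ranks take at $U$ their largest values on $\Omega$. Generic
points form an open dense set, and at them the ranks are ranks over the splitting field
$\cK(\lambda_1,\dots,\lambda_D)$. The Galois group of this field permutes the pairs
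$(\lambda_i,P_i)$, commutes with differentiation, and is transitive on each $\cI_p$.
Consequently, its permutations of the indices preserve these ranks, and they preserve identities
such as $\partial_H\lambda_i\equiv0$. We refer to this as \emph{conjugation}. A rank involving
only one index $i\in\cI_p$ can be computed in $\cK[\lambda]/(p(U-\lambda I))$, so it depends on
$p$ and not on $\Omega$.

For generic $U$ and $i\in\cI_p$, define
\[
\kappa_p=\dim LP_i,\qquad s_p=\kappa_p-1,\qquad \cW_i=(I-P_i)LP_i,\qquad \cT_i=R_i\cW_i .
\]
By (\ref{d1}), $LP_i=\R P_i\oplus\cW_i$, so $\dim\cW_i=\dim\cT_i=s_p$.

We call $p$ a \emph{boundary factor} if $1\in\cI_p$ for some ball $\Omega$. By continuity, the
least eigenvalue of every $H\in L$ is a root of $p(H-\lambda I)$ for some boundary factor $p$.
These factors define the algebraic components of $\partial L_+$. We write $c$ for their number and
$\delta$ for the sum of their degrees.

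The next lemma is a preparatory test, in the spirit of the rounding conditions of \cite{WK2}.
We prove it in the form needed here. The maximal rank argument goes back to Flanders \cite{Fl}.

\begin{lemma}\label{test}
Let $Z$ be the closure of $\{Gx\mid G\in\partial L_+,\ x\in\R^n\}$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\Lambda$ is gap-free;
\item[\rm(b)] $\kappa_p\le r_p$ for every boundary factor $p$;
\item[\rm(c)] $Z$ is nowhere dense.
\end{itemize}
If they hold and $f\notin Z$, then $\Pi^d$ has a critical point with $G\succ0$. If they fail, every
admissible energy has a translate whose gap is positive on a nonempty open set of inputs.
\end{lemma}

\begin{proof}
$\bullet$ (b) implies (c). Consider the map $(U,x)\mapsto(U-\lambda_1I)x$ on
$L^\circ\times\R^n$. The $P_1$-component of its derivative in a direction $(H,y)$ is
$P_1H(I-P_1)x$. So its rank is at most $n-r_p+s_p<n$, where $1\in\cI_p$. By Sard's theorem its image
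is a null set. The image is semialgebraic, so its closure is nowhere dense. By continuity
this closure is $Z$.

$\bullet$ (c) implies (a). If $f\notin Z$, then $g(\vs)=-\infty$ whenever
$G(\vs)\in\partial L_+$. Hence the maximizer of $g$ is a critical point of $\Pi^d$ with
$G\succ0$. At this point $x=G^{-1}f$ satisfies $\Lambda(x)=\nabla V^*(\vs)$, so
$\Pi(x)=\Xi(x,\vs)=g(\vs)$. The gap vanishes on a dense set of inputs, and by lower
semicontinuity it vanishes everywhere.

$\bullet$ (a) implies (b). Suppose that $s_p\ge r_p$, and take a generic $U$ with $1\in\cI_p$.
Put $G(\bar\vs)=U-\lambda_1I$ and $N=\ker G(\bar\vs)$. For $0\ne W\in\cW_1$, the matrix $W^TR_1W$ is a
multiple of $P_1$ by (\ref{d2}). It is nonzero because $R_1$ is positive definite on $N^\perp$.
Thus $W$ is injective on $N$.

Choose $x$ so that the map $M_x:\cW_1\to N$, $W\mapsto W^Tx$, has maximal rank. We claim that
$M_x$ is onto. Otherwise, since $s_p\ge r_p$, there are a nonzero $W\in\ker M_x$ and a nonzero
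$z\in N$ orthogonal to the image. Put $y=Wz\ne0$. Then $\la z,W^Ty\ra>0$, so $W^Ty$ is not in
the image of $M_x$. As $M_{x+ty}W=tW^Ty$, the rank of $M_{x+ty}$ is larger for small $t\ne0$.
This proves the claim.

Now take $0\ne z\in N$, and put $f=G(\bar\vs)x$ and $\xi=\Lambda(x)+\Lambda(z)$. Translate the given
energy so that $\nabla V(\xi)=\bar\vs$. For all $\vs$,
\[
g(\vs)\le\half\Xi(x+z,\vs)+\half\Xi(x-z,\vs)=\la\xi,\vs\ra-V^*(\vs)-\la x,f\ra\le V(\xi)-\la x,f\ra ,
\]
with equality throughout at $\bar\vs$. So $\bar\vs$ maximizes $g$. If the gap were zero, a minimizer
$y$ of $\Pi$ would satisfy $\Pi(y)=\Xi(y,\bar\vs)=g(\bar\vs)$. This forces $\Lambda(y)=\xi$ and
$y=x+w$ with $w\in N$, that is,
\[
2\la w,Hx\ra+\la w,Hw\ra=\la z,Hz\ra\qquad\forall H\in L .
\]
The matrices $H$ with $P_1HP_1=0$ give $\la w,W^Tx\ra=0$ for all $W\in\cW_1$, so $w=0$. Then $H=I$
gives $z=0$, a contradiction. The gap is therefore positive at $f$, and hence near $f$.
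\end{proof}

By (c), reductions and direct sums of gap-free measures are gap-free. The model measures are
irreducible and gap-free. For $C_k$, the space $L$ consists of the maps $F\mapsto FS$ with $S$
symmetric. The determinant is $(\det S)^k$, and $Z$ consists of singular matrices. For $T_\KK$ with
$d=\dim\KK$, we have
\begin{equation}\label{Gtw}
G(t,w)(u,v)=(tu+w\bar v,\ tv+\bar uw),\qquad G(0,w)^2=|w|^2I\qquad(t\in\R,\ w\in\KK).
\end{equation}
The determinant is $(t^2-|w|^2)^d$, and $Z\subset\{|u|=|v|\}$. The data are
\begin{equation}\label{data}
C_k:\ \ \delta=r=\kappa=k;\qquad\qquad T_\KK:\ \ \delta=2,\ \ r=\kappa=d .
\end{equation}

To recognize the models we use the structure theorem for Jordan algebras of symmetric matrices
\cite{JNW,Je}. Let $J$ be a linear space of real symmetric matrices which contains $I$ and is
closed under squaring. Then $J$ is a direct sum of simple algebras, acting on mutually orthogonal
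subspaces of $\R^n$. Up to orthogonal equivalence, each summand is one of the following:
\begin{itemize}
\item[(J1)] the Hermitian $k\times k$ matrices over $\mathbb F=\R$, $\mathbb C$ or $\HH$, acting by right
multiplication on $\mathbb F^{\ell\times k}$, where $k\ge3$, or $k=1$ and $\mathbb F=\R$;
\item[(J2)] the span of $I$ and $d\ge2$ anticommuting symmetric involutions $\Gamma_1,\dots,\Gamma_d$.
\end{itemize}

\begin{lemma}\label{jordan}
Let $J$ be as above. Suppose that $I$ is a sum of mutually orthogonal projectors $P_i\in J$ with
$P_iJP_i=\R P_i$ and $\dim JP_i=\rank P_i$. Then each $P_i$ lies in one simple summand, and each
simple summand is the space of a model measure.
\end{lemma}

\begin{proof}
The $P_i$ are primitive idempotents. So each lies in one summand, and each summand contains
one of them, say $P$. In case (J1), with $\beta=\dim_\R\mathbb F$, we have $\rank P=\beta\ell$ and
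$\dim JP=1+\beta(k-1)$. Equality forces $\beta=1$ and $\ell=k$, which gives $C_k$.

In case (J2) we may rotate the generators so that $P=\half(I+\Gamma_1)$. Then $\dim JP=d$, so the
summand acts on $\R^{2d}$. The matrices $\sum_{j\ge2}w_j\Gamma_j$ map the range of $P$ to its kernel
and multiply lengths by $|w|$. The Hurwitz--Radon theorem \cite{Sh} gives $d-1\le8a+2^b$, where
$d$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$. Hence $d=2$, $4$ or $8$. The corresponding
Clifford algebras are $M_2(\R)$, $M_2(\HH)$ and $M_{16}(\R)$ \cite{LM}. They are simple, so a module of
dimension $2d$ is unique up to isomorphism. By polar decomposition the isomorphism can be taken
orthogonal. These three modules are realized by $C_2$, $T_\HH$ and $T_\OO$.
\end{proof}

\section{Dimension Theory for General Measures}

Condition (b) of Lemma \ref{test} concerns one eigenspace at a time. The next two lemmas turn
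it into a bound on the dimension of $L$.

\begin{lemma}\label{key}
Let $U$ be generic. If $H\in L$ and $HP_i=0$, then $H\cT_i\subset\cW_i$.
\end{lemma}

\begin{proof}
By (\ref{dP}), the differential of the map $U\mapsto P_i(U)$ has image $\{Y+Y^T\mid Y\in\cT_i\}$.
The map has constant rank near $U$, so it sends a neighborhood of $U$ submersively onto a
manifold. The tangent space of this manifold determines $\cT_i$, because $Y=(Y+Y^T)P_i$. Hence, in
this neighborhood, $\cT_i$ depends only on $P_i$. The same is clear for $\cW_i$.

For small $t$, the matrix $U+tH$ has the same $\lambda_i$ and $P_i$ as $U$, and therefore the same
$\cT_i$ and $\cW_i$. Thus $(U+tH-\lambda_iI)\cT_i=\cW_i$ for all small $t$, and the claim follows.
\end{proof}

Let $q_p(H)$ be the sum of the squares of the roots of $p(H-\lambda I)$. These roots are real, so
by Newton's identities $q_p$ is a positive semidefinite quadratic form on $L$. Denote its rank by $m_p$.
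Differentiating $q_p(U)=\sum_{i\in\cI_p}\lambda_i^2$ twice gives
\begin{equation}\label{q}
q_p(H)=\sum_{i\in\cI_p}\left[(\partial_H\lambda_i)^2+\lambda_i\,\partial_H^2\lambda_i\right].
\end{equation}

\begin{lemma}\label{bounds}
Let $p$ be a boundary factor. At every generic $U$, the subspace
\[
\fa_p=\{H\in L\mid (I-P_i)HP_i=0\ \ \forall i\in\cI_p\}
\]
has codimension at most $\delta_ps_p/2$. Moreover,
\begin{equation}\label{mp}
2m_p\le\min\{\delta_p,\kappa_p\}\,(\kappa_p+1).
\end{equation}
\end{lemma}

\begin{proof}
$\bullet$ The bounds involving $\delta_p$. By (\ref{d2}),
$\partial_H^2\lambda_i=Q_i((I-P_i)HP_i)$, where $Q_i(W)=-2\tr(W^TR_iW)/r_p$. For the least eigenvalue,
$Q_1$ is negative definite on $\cW_1$. Since $p$ is a boundary factor, conjugation shows that the
Hessian of $\lambda_i$ has rank $s_p$ for all $i\in\cI_p$. So each $Q_i$ is nondegenerate on $\cW_i$.

The function $\sum_{i\in\cI_p}\lambda_i$ is linear. Hence the image of $L$ in
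$\bigoplus_{i\in\cI_p}\cW_i$ is totally isotropic for the nondegenerate form $\bigoplus Q_i$, and has
dimension at most $\delta_ps_p/2$. The kernel is $\fa_p$. By (\ref{q}), $q_p$ vanishes on the subspace of
$\fa_p$ defined by the $\delta_p$ equations $\partial_H\lambda_i=0$. Since $q_p$ is semidefinite,
$m_p\le\delta_p+\delta_ps_p/2=\delta_p(\kappa_p+1)/2$.

$\bullet$ The bound $2m_p\le\kappa_p(\kappa_p+1)$. Work near a generic point with $1\in\cI_p$, and drop
the index $1$. Define
\[
\Psi=\{H\in L\mid HP=0,\ \ \tr(Y^THY')=0\ \ \forall\, Y,Y'\in\cT\}.
\]
The trace is a symmetric bilinear form in $Y,Y'$. So the codimension of $\Psi$ is at most
$\kappa_p+s_p(s_p+1)/2=\kappa_p(\kappa_p+1)/2$. If $H\in\Psi$ and $Y'\in\cT$, then $W=HY'\in\cW$ by
Lemma \ref{key}. Taking $Y=RW$ gives $\tr(W^TRW)=0$, so $W=0$. Thus
\begin{equation}\label{kill}
H\cT=0\qquad\forall H\in\Psi .
\end{equation}

On a smaller ball, $\Psi$ has constant dimension and depends smoothly on $U$. Let $H$ be a smooth
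section of $\Psi$, let $Y,Y'$ be smooth sections of $\cT$, and let a dot denote any directional
derivative. By (\ref{dP}) and (\ref{kill}), $\dot HP=-H\dot P=0$. Differentiating $Y^THY'=0$ and
using $HY=HY'=0$ gives $Y^T\dot HY'=0$. Hence $\dot H\in\Psi$, which means that $\Psi$ is a
constant subspace of $L$.

For $H\in\Psi$, (\ref{d1}) now gives $\partial_H\lambda_1\equiv0$. By conjugation,
$\partial_H\lambda_i\equiv0$ for all $i\in\cI_p$. So $q_p$ vanishes on $\Psi$ by (\ref{q}), and the bound follows.
\end{proof}

\begin{remark}
The number $s_p$ is the dimension of the projective dual of the hypersurface $p=0$. For
hypersurfaces with nonvanishing Hessian, the inequality $2m_p\le\delta_p(s_p+2)$ is known in projective
geometry, and determinants of Jordan algebras attain it; see Zak \cite{Zak}. The other inequality
is modeled on Kuiper's bound for tight immersions \cite{Ku}.
\end{remark}

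\begin{theorem}[Dimension Theorem]\label{dim}
Suppose that $\Lambda$ is gap-free and has $c$ boundary factors, of total degree $\delta$. Then
\begin{equation}\label{b1}
2m\le n+\delta ,
\end{equation}
with equality if and only if $\Lambda$ is equivalent to a direct sum of model measures. Also,
\begin{equation}\label{b2}
2m\le n+\sqrt{cn},
\end{equation}
with equality if and only if $\Lambda$ is equivalent to a direct sum of $c$ copies of one
Cauchy--Green tensor $C_k$.
\end{theorem}

\begin{proof}
All sums below run over the boundary factors. If $\sum q_p(H)=0$, then the least eigenvalues of $H$
and $-H$ vanish, so $H=0$. Hence $m\le\sum m_p$, and Lemmas \ref{test} and \ref{bounds} give
\begin{equation}\label{chain}
2m\le\sum\min\{\delta_p,\kappa_p\}(\kappa_p+1),\qquad\kappa_p\le r_p,\qquad\sum\delta_pr_p\le n .
\end{equation}

$\bullet$ The statement (\ref{b1}). The inequality follows from (\ref{chain}). In case of equality,
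every factor is a boundary factor and $\kappa_p=r_p$. Thus $D=\delta$ and $m=\delta+\sum\delta_ps_p/2$.
By Lemma \ref{bounds}, $\bigcap\fa_p$ has dimension at least $\delta$ at a generic $U$. By (\ref{d1}) it
lies in the span of $P_1,\dots,P_\delta$. So all $P_i$ belong to $L$, and $U^2\in L$. Generic points are
dense, hence $L$ is closed under squaring, and Lemma \ref{jordan} applies. Conversely, each model
gives equality by (\ref{data}), and $n$, $m$, $\delta$ add under direct sums.

$\bullet$ The statement (\ref{b2}). Put $n_p=\delta_pr_p$. By (\ref{chain}) and the Cauchy--Schwarz inequality,
\[
2m\le\sum\left(n_p+\min\{\delta_p,r_p\}\right)\le\sum\left(n_p+\sqrt{n_p}\right)\le n+\sqrt{cn}.
\]
Equality forces $\delta_p=r_p=k$, with one $k$ for all $p$, and $n=ck^2$. Then $\sqrt{cn}=\delta$, so
(\ref{b1}) is an equality too. By (\ref{data}), every summand is $C_k$. The converse is immediate.
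\end{proof}

\begin{remark}[Strong triality]
Since $\delta\le n$, a gap-free measure has $m\le n$, with equality only for the separable measure
$(x_1^2,\dots,x_n^2)$, up to equivalence. Every other measure with $m=n$, the case in which
triality holds in its strong form \cite{GW}, has a gap for some energy. By Lemma \ref{test} this gap survives all
small perturbations of the input.
\end{remark}

\begin{remark}[A characterization of the Cauchy--Green tensor]
For $c=1$, (\ref{b2}) singles out $F^TF$ by duality and dimension alone. For instance, a gap-free
measure on $\R^9$ with one boundary factor has at most six components. If it has six, it is
equivalent to the strain tensor $C_3$ of three-dimensional elasticity.
\end{remark}

\section{Classification for the Case $m>n/2$}

We now let $\Lambda$ be irreducible and drop the index $p$, so that $D=\delta$ and $n=\delta r$.
Fix a generic $U$. The plan is to show that, for large $m$, the off-diagonal blocks of
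$H\in L$ can be prescribed independently. This will embed $L$ in a Jordan algebra.

Let $\cE$ be the edge set of the complete graph on $\{1,\dots,\delta\}$. For $E\subset\cE$, let $E_i$ be
the set of edges of $E$ at the vertex $i$, and let $\rho(E)$ be the rank of the map
$H\mapsto(H_{ij})_{\{i,j\}\in E}$ on $L$. Thus $\rho(\cE_i)=s$. The difference
$\rho(e\mid E)=\rho(E\cup\{e\})-\rho(E)$ is the rank of the block $e$ on the subspace where the blocks in $E$
vanish. It is therefore nonincreasing in $E$. We call $E$ \emph{free} if $\rho(E)=\sum_{e\in E}\rho(e)$, and put
\[
\varepsilon(E)=\sum_i\rho(E_i)-2\rho(E).
\]
The inequality in the next lemma is a case of Shearer's inequality \cite{CGFS}.

\begin{lemma}\label{shearer}
We have $\varepsilon(E)\ge0$. If $\varepsilon(E)=0$, then $E$ is free.
\end{lemma}

\begin{proof}
Order $E$ in any way, and let $E^{<e}$ be the set of edges preceding $e$. Then
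\[
\varepsilon(E)=\sum_i\sum_{e\in E_i}\left[\rho(e\mid E_i\cap E^{<e})-\rho(e\mid E^{<e})\right],
\]
and all terms are nonnegative. If $\varepsilon(E)=0$, they vanish for every order. Let $e=\{i,j\}\in E$.
With $e$ last, the term $(i,e)$ gives $\rho(e\mid E\setminus e)=\rho(e\mid E_i\setminus e)$. With
$E_i\setminus e$ first and $e$ next, the term $(j,e)$ gives $\rho(e\mid E_i\setminus e)=\rho(e)$. By
monotonicity, $\rho(e\mid E')=\rho(e)$ for all $E'\subset E\setminus e$. So $E$ is free.
\end{proof}

By (\ref{d1}), each $H\in\fa$ has the form $\sum_i\ell_i(H)P_i$. The linear forms $\ell_i$ span
the dual space of $\fa$. They are distinct, since $U\in\fa$ and $\ell_i(U)=\lambda_i$. Also,
\begin{equation}\label{mar}
m=\dim\fa+\rho(\cE).
\end{equation}
Call two edges $\{i,j\}$ and $\{i',j'\}$ \emph{parallel} if $\ell_i-\ell_j$ and $\ell_{i'}-\ell_{j'}$ are proportional.

\begin{lemma}\label{grading}
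For every $E\subset\cE$, we have $\rho(E)=\sum_{\mathcal C}\rho(E\cap\mathcal C)$, where $\mathcal C$ runs over the classes of parallel edges.
\end{lemma}

\begin{proof}
Let $\bar L=\{(H_{ij})_{i<j}\mid H\in L\}$. By (\ref{dP}), the derivative of the map
$U\mapsto(P_1,\dots,P_\delta)$ in the direction $H$ determines, and is determined by, the blocks
$H_{ij}/(\lambda_i-\lambda_j)$. This map has constant rank $\rho(\cE)$ near $U$. A point $U'\in\fa$ near $U$ has
the same projectors as $U$. As in Lemma \ref{key}, the differentials at $U$ and $U'$ therefore have
the same image. It follows that $\bar L$ is invariant under the operator which multiplies the block $ij$ by
\[
\frac{(\ell_i-\ell_j)(U')}{(\ell_i-\ell_j)(U)} .
\]
Choose $U'$ outside finitely many hyperplanes, so that two of these numbers agree exactly when the edges are parallel.
An invariant subspace of a diagonalizable operator is the direct sum of its intersections with the
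eigenspaces. Thus $\bar L$ splits over the parallel classes, which proves the lemma.
\end{proof}

\begin{lemma}\label{free}
If $\Lambda$ is irreducible and $2m>\delta\kappa$, then $\cE$ is free.
\end{lemma}

\begin{proof}
Suppose that $\cE$ is not free. Call an edge $e$ \emph{tied} if $\rho(e\mid\cE\setminus e)<\rho(e)$.
An untied edge adds $\rho(e)$ to the rank of every set not containing it, so some edge is tied. By
irreducibility and conjugation, every vertex lies on a tied edge.

Split the tied edges into parallel classes $E^1,\dots,E^t$. By Lemma \ref{grading}, for all $E\subset\cE$,
\[
\rho(E)=\sum_{e\in E\text{ untied}}\rho(e)+\sum_\nu\rho(E\cap E^\nu).
\]
Consequently,
\begin{equation}\label{tied}
\varepsilon(\cE)=\sum_\nu\varepsilon(E^\nu),\qquad\rho(e\mid E^\nu\setminus e)<\rho(e)\quad\forall e\in E^\nu .
\end{equation}
In particular, $E^\nu$ is not free. It has at least two edges, and $\varepsilon(E^\nu)\ge1$ by Lemma \ref{shearer}.
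We regard $E^\nu$ as a graph on the endpoints of its edges.

$\bullet$ If $E^\nu$ is disconnected, then $\varepsilon(E^\nu)\ge2$. Indeed, write $E^\nu=E'\cup E''$ with
$E',E''$ nonempty and vertex-disjoint. Then
\[
\varepsilon(E^\nu)=\varepsilon(E')+\varepsilon(E'')+2\left[\rho(E')+\rho(E'')-\rho(E^\nu)\right].
\]
If the bracket is positive, we are done. If it is zero, the blocks in $E'$ are independent of those in
$E''$. The strict inequalities in (\ref{tied}) then hold within each part. So neither part is free, and
$\varepsilon(E'),\varepsilon(E'')\ge1$.

$\bullet$ A bound on $\dim\fa$. Call a vertex of $E^\nu$ \emph{new} if it does not occur in
$E^1,\dots,E^{\nu-1}$, and let $w_\nu$ be the number of new vertices. Let $a_\nu$ be the increase in
dimension when their forms $\ell_i$ are added to the span of the forms of the earlier vertices. Since every vertex occurs,
$\sum w_\nu=\delta$ and $\sum a_\nu=\dim\fa$. We claim that
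\begin{equation}\label{step}
2a_\nu\le w_\nu+\varepsilon(E^\nu).
\end{equation}
Let $h$ be the number of components of $E^\nu$ consisting entirely of new vertices, so that $w_\nu\ge2h$.
Within each component the $\ell_i$ differ by multiples of one linear form, which is the same for all
components. Hence $a_\nu\le h+1$. This proves (\ref{step}) when $\varepsilon(E^\nu)\ge2$.

If $\varepsilon(E^\nu)=1$, then $E^\nu$ is connected and has at least three vertices. For $h=1$ we have
$a_\nu\le2$ and $w_\nu\ge3$. For $h=0$ we have $a_\nu\le\min\{1,w_\nu\}$. In both cases (\ref{step}) holds.

Summing (\ref{step}) and using (\ref{tied}), we obtain
\[
2\dim\fa\le\delta+\varepsilon(\cE)=\delta+\delta s-2\rho(\cE).
\]
By (\ref{mar}) this says $2m\le\delta\kappa$, contrary to the hypothesis.
\end{proof}

\begin{theorem}[Classification Theorem]\label{class}
Suppose that $\Lambda$ is irreducible and $m>n/2$. Then $\Lambda$ is gap-free if and only if it is
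equivalent to one of the following:
\begin{enumerate}
\item a reduction of the Cauchy--Green tensor $C_k$, with $n=k^2$;
\item the quaternion measure $T_\HH$, with $(n,m)=(8,5)$;
\item the octonion measure $T_\OO$, with $(n,m)=(16,9)$.
\end{enumerate}
\end{theorem}

\begin{proof}
These measures are gap-free by Section 2. Conversely, let $\Lambda$ be gap-free. Then $\kappa\le r$ by
Lemma \ref{test}, and $\delta r=n<2m\le\delta(\kappa+1)$ by (\ref{chain}). Hence $\kappa=r$, and $\cE$ is free by
Lemma \ref{free}.

For $i\ne j$, put $L_{ij}=P_iLP_j$. Freeness means that the blocks $H_{ij}\in L_{ij}$, $i<j$, of an element of $L$ can be
prescribed independently. Therefore $\cW_i=\bigoplus_{j\ne i}L_{ji}=\cT_i$, and
\[
J:=L+\operatorname{span}\{P_1,\dots,P_\delta\}
=\{H=H^T\mid H_{ii}\in\R P_i,\ \ H_{ij}\in L_{ij}\ (i\ne j)\}.
\]

$\bullet$ $J$ is closed under squaring. If $Y\in L_{ji}$, then $Y\in\cW_i$, and (\ref{d2}) gives
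$Y^TY\in\R P_i$. Next let $i,j,l$ be distinct, $X\in L_{lj}$ and $Y\in L_{ji}$. Choose $H\in L$ with
off-diagonal part $X+X^T$, and subtract a multiple of $I$ so that $HP_i=0$. By Lemma \ref{key},
$HY\in\cW_i$, so $XY=P_lHY\in L_{li}$. These two rules show that the square of any element of $J$
has its diagonal blocks in $\R P_i$ and its other blocks in $L_{ij}$.

$\bullet$ $J$ is the space of one model. We have $P_iJP_i=\R P_i$ and $\dim JP_i=\kappa=r=\rank P_i$, so
Lemma \ref{jordan} applies. Consider the subspace of $\R^n$ on which one simple summand acts. It is
invariant under $L$. The determinant of the restriction divides $p^r$, so it is a positive power of $p$.
Hence every $\lambda_i$ is an eigenvalue of $U$ on this subspace. As each $P_i$ lies in only one summand,
there is only one summand.

Thus $\Lambda$ is a reduction of a model. If the model is $T_\KK$, then $\dim J=n/2+1\le m$, so $L=J$.
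\end{proof}

\begin{corollary}[Objectivity]\label{obj}
Let $\Lambda$ be irreducible and gap-free, with $m>n/2$ and $n>1$. Then its symmetry group has
positive dimension, unless $\Lambda$ is equivalent to $T_\OO$. The symmetry group of $T_\OO$ is $\{\pm I\}$.
\end{corollary}

\begin{proof}
Reductions of $C_k$ are invariant under $F\mapsto QF$, $Q\in O(k)$, and here $k\ge2$. The measure $T_\HH$ is
invariant under $(u,v)\mapsto(u\omega,\bar\omega v)$, $|\omega|=1$. Since $I\in L$, a symmetry is an orthogonal
matrix commuting with $L$. For $T_\OO$ the space $L$ generates the Clifford algebra $M_{16}(\R)$, so such a
matrix is $\pm I$.
\end{proof}

\section{Application}

Let $a\in\R$ and $b,f_1,f_2\in\OO$, and consider the quartic problem in sixteen real variables
\[
\min_{u,v\in\OO}\ \half\left(\half(|u|^2+|v|^2)-a\right)^2+\half|uv-b|^2-\la u,f_1\ra-\la v,f_2\ra .
\]
Its matrices have no common invariant subspace and its dual cone is not polyhedral. So neither the
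tensor product conditions nor the polyhedral conditions of \cite{Be,WK1} apply. By (\ref{Gtw}), the canonical dual
on the cone $t>|w|$ is
\[
\Pi^d(t,w)=-\frac{t(|f_1|^2+|f_2|^2)-2\la w,f_1f_2\ra}{2(t^2-|w|^2)}
-\half(t^2+|w|^2)-at-\la b,w\ra .
\]
Since $|f_1f_2|=|f_1||f_2|$, the numerator is at least $t(|f_1|-|f_2|)^2$. If $|f_1|\ne|f_2|$, the strictly
concave function $\Pi^d$ therefore tends to $-\infty$ at the boundary of the cone and at infinity. It has
exactly one critical point $(t,w)$ in the cone, and the global minimizer is
\[
u=\frac{tf_1-w\bar f_2}{t^2-|w|^2},\qquad v=\frac{tf_2-\bar f_1w}{t^2-|w|^2}.
\]
If $|u|^2-|v|^2$ is added to the measure as a tenth component, then $\delta$ remains $2$, but
$2m=20>n+\delta$. By Theorem \ref{dim}, the enlarged measure is not gap-free.

\section{Objectivity and the Role of the Hypotheses}

\subsection{Objectivity is not sufficient}
For $F\in\R^{2\times2}$, the measure $\Lambda(F)=(F^TF,\det F)$ is invariant under proper rotations, as
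objectivity in \cite{GW} requires. It has $m=n=4$ and an infinite symmetry group, so it is not separable,
and by Theorem \ref{dim} it is not gap-free. For an explicit gap, take $f=0$ and
\[
\Pi(F)=\half|F^TF-I|^2+\half(\det F)^2 .
\]
The minimum is $1/3$, attained at $F^TF=\frac23I$. The point $(I,0)$ is the mean of $\Lambda(I)$ and
$\Lambda(\operatorname{diag}(1,-1))$. Averaging $\Xi$ over these two matrices gives $g\le V(I,0)=0=g(0)$. So the gap is $1/3$.

\subsection{The threshold $n/2$ is sharp}
Let
\[
S_a(\vs)=\begin{pmatrix}a\vs_1&\vs_3&\vs_2\\ \vs_3&a\vs_2&\vs_1\\ \vs_2&\vs_1&a\vs_3\end{pmatrix},
\qquad G(\vs)=S_2(\vs)\oplus\left(-S_{-1-\sqrt2}(\vs)\right).
\]
Here $n=6=2m$ and $G(1,1,1)\succ0$. Both values of $a$ satisfy $a^3+2=5a$. Hence both block
determinants are multiples of the smooth cubic $5\vs_1\vs_2\vs_3-\vs_1^3-\vs_2^3-\vs_3^3$. The measure is
thus irreducible with $r=2$. Since $(U-\lambda_iI)P_i=0$, we have $\kappa\le m-1=2$, so it is gap-free.

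Normalize the blocks so that $G(1,1,1)=I$. Each is then an irreducible module of odd dimension, so only
scalars commute with it. The blocks are also inequivalent. Indeed, the kernels of $S_a(1,-1,0)$ and
$S_a(0,1,-1)$ are spanned by $(1,1,a)$ and $(a,1,1)$. In the metric $\pm S_a(1,1,1)$, the cosine of the angle
between these lines is $3(a^2+a+1)/|a^3+6a+2|$. This is $21/22$ for the first block and less than $1/2$
for the second. By Schur's lemma the symmetry group has order four. So Theorem \ref{class} and
Corollary \ref{obj} both fail at $m=n/2$.

\subsection{Irreducibility is needed}
Let
\[
G(\vs)=\begin{pmatrix}\vs_1&\vs_2&\vs_3\\ \vs_2&\vs_1&0\\ \vs_3&0&\vs_1\end{pmatrix}
\oplus\begin{pmatrix}\vs_1+\vs_2&\vs_3\\ \vs_3&\vs_1-\vs_2\end{pmatrix},
\qquad\det G=\vs_1(\vs_1^2-\vs_2^2-\vs_3^2)^2 .
\]
The only boundary factor is the quadric, for which $\kappa\le2=r$. This measure is gap-free, with
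$m=3>n/2$. Its two blocks generate full matrix algebras of different sizes, so its symmetry group again
has order four.

\section{Concluding Remarks}

Objectivity enters canonical duality theory as a modeling principle. The results above show that for
irreducible measures with $m>n/2$ it can be deduced from the absence of a duality gap, with one exception.
The exception is built on the form $\la w,uv\ra$ on $\OO^3$, which is the triality in the sense of Cartan
(see \cite{Ba}), an older and otherwise unrelated use of the word.

Theorem \ref{dim} covers all measures satisfying (A1) and (A2), but the reducible gap-free measures with
$n<2m<n+\delta$ are not classified here. Measures with linear terms, and quadratic terms
$A\notin L$, are also left for further study.

\end{document}
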